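\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\val}{val}

\title{The Optimal Trade-off for Regularized Non-monotone\\ Submodular Maximization under a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem $\max\{g(A)-\ell(A):A\in\Ical\}$, where $g$ is a non-negative, possibly non-monotone submodular function, $\ell$ is a modular cost, and $\Ical$ is the family of independent sets of a matroid. Lu, Yang and Gao obtained expected profit $e^{-1}g(OPT)-\ell(OPT)$, up to an additive error. For every $\beta\in[0,1]$ we characterize the best coefficient $\alpha^*(\beta)$ in a guarantee of the form $\alpha g(O)-\beta\ell(O)$. One polynomial-time algorithm attains $\alpha^*(\beta)-\eps$ for all $\beta$ and all $O\in\Ical$ simultaneously, while $\alpha^*(\beta)+\eps$ requires exponentially many value queries. The characterization also covers modular terms of arbitrary sign, and the algorithm applies to every down-monotone solvable polytope.

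The threshold is given by a variational formula, and we complement it with explicit bounds. We show that $\alpha^*(\beta)\ge4\beta/(2+\beta)^2$, which gives for example $\frac38g(OPT)-\frac23\ell(OPT)$. As $\beta\to0$, the difference $\beta-\alpha^*(\beta)$ lies between $(\frac23-o(1))\beta^2$ and $(\frac34+o(1))\beta^2$. For a modular term of arbitrary sign, the threshold is exactly $1-\beta$ whenever $\beta\ge9/13$.
\end{abstract}

\section{Introduction}

Submodular functions describe quantities with diminishing returns, such as coverage, information and the capacity of a cut. In many applications each selected element also has a price, and the quantity of interest is revenue minus cost. This leads to the regularized problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\max\quad & g(A)-\ell(A)\\
\mathrm{s.t.}\quad & A\in\Ical,
\end{aligned}
\end{equation}
where $g\colon2^\Omega\to\R_+$ is submodular and need not be monotone, $\ell(A)=\sum_{e\in A}\ell_e$, and $(\Omega,\Ical)$ is a matroid on $n$ elements.

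The objective can be negative, so guarantees for problem~\eqref{eq:problem} give separate coefficients to its parts. Write $\ell=c-r$, where $c_e=\max\{\ell_e,0\}$ is the \emph{cost} of $e$ and $r_e=\max\{-\ell_e,0\}$ is its \emph{reward}. For $0\le\gamma\le\beta\le1$, we ask for a random set $S\in\Ical$ with
\begin{equation}\label{eq:goal}
\E[g(S)-\ell(S)]\ \ge\ \alpha\,g(O)-\beta\,c(O)+\gamma\,r(O)\qquad\text{for all }O\in\Ical .
\end{equation}
Comparing with every feasible set is the convention of \citet{BF22} and \citet{Qi}. The three cases studied in the literature are costs only ($\ell\ge0$, where we put $\gamma=0$), rewards only ($\ell\le0$, where we put $\beta=1$), and arbitrary signs with a common coefficient ($\beta=\gamma$). This paper characterizes the best possible $\alpha$ in all three cases.

\subsection{Related works}

For monotone $g$, \citet{SVW} obtained $\alpha=1-1/e$ with $\beta=\gamma=1$, up to an arbitrarily small error, by guessing the modular value of the optimum. \citet{Fel} replaced the guess by a distorted objective, and \citet{HFWK} gave fast algorithms for a cardinality constraint.

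\citet{LYG} initiated the non-monotone case. For $\ell\ge0$, their main theorem gives $e^{-1}g(OPT)-\ell(OPT)-5\eps M$ over any down-monotone solvable polytope, and hence over a matroid. Here $M$ is the largest absolute marginal gain of $g$, and the algorithm makes $O(n^5\eps^{-3}\log(n/\eps))$ value queries. \citet{BF22} observed that the same method yields $\alpha=\beta e^{-\beta}$ for every $\beta\le1$. \citet{Qi} improved this for large $\beta$, for instance to $0.3478$ at $\beta=0.7$ and to $0.385$ at $\beta=1$. He also proved hardness results, which leave a gap in the case of costs. For rewards he showed that $\alpha=1-\gamma$ is optimal when $\gamma\ge1-1/e$. For arbitrary signs he showed that $\alpha=1-\beta$ is optimal when $\beta\ge e/(e+1)$, and he obtained $\alpha=0.280$ at $\beta=0.7$.

For $\ell=0$, the ratio $1/e$ of \citet{FNS} was raised to $0.401$ by \citet{BF24}, to $4/9$ by \citet{AL}, and to $2\sqrt3-3$ by \citet{AD}. The hardness bound $0.478$ of \citet{OV} was lowered to $8/17$ by \citet{FK} and to about $0.47044$ by \citet{AL}. \citet{CGLSZ} then identified the optimal ratio, a constant $\chi$ defined as an infimum over balanced test functions.

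Combining the algorithm of \citet{CGLSZ} with the cost guessing used by \citet{Qi} gives $(\chi-\eps)g(O)-\ell(O)$ for $\ell\ge0$. We therefore regard the endpoint $\beta=1$ as known. That guarantee is vacuous as soon as $\ell(O)\ge\chi g(O)$, so instances with substantial costs are governed by the rest of the curve.

\subsection{Our contributions}

We first define the threshold. Let $k\ge1$ and $q\in(\mathbb{Q}\cap(0,1))^k$. For $z=(u,v)\in[0,1]^k\times[0,1]^k$ put
\[
w_j=q_ju_j+(1-q_j)v_j,\qquad \Delta_j=(1-q_j)\partial_{u_j}-q_j\partial_{v_j},\qquad z^*=(\ind,\zero).
\]
The set $\{u=v\}$ is the \emph{diagonal}. A \emph{test} is a $C^2$ function $J\colon[0,1]^{2k}\to\R_+$ such that $J(z^*)>0$, all second partial derivatives of $J$ are non-positive, and $\Delta_jJ=0$ on the diagonal for every $j$. Apart from regularity conditions, these are the balanced tests of \citet{CGLSZ}. Write $H(w)=J(w,w)$ and define
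\begin{align}
\val_{\beta,\gamma}(J)&=\max\big\{\E H(W):\ W\text{ a random vector},\ \zero\le W\le q,\ \gamma q\le\E W\le\beta q\big\},\label{eq:val}\\
\alpha^*(\beta,\gamma)&=\inf_{k,q,J}\ \frac{\val_{\beta,\gamma}(J)}{J(z^*)},\qquad\qquad\alpha^*(\beta)=\alpha^*(\beta,0).\notag
\end{align}
The matroid appears in \eqref{eq:val} as a constraint on every outcome of $W$. The modular term appears as a constraint on its mean.

\begin{itemize}
\item We give one algorithm that approaches $\alpha^*$ at every $(\beta,\gamma)$. It does not need to know the function $\alpha^*$. Let $G$ and $L$ be the multilinear extensions of $g$ and $\ell$.

\begin{theorem}\label{thm:polytope}
Fix $\eps>0$. There is a randomized algorithm that, given $g$, $\ell$, a down-monotone solvable polytope $\Pcal$ and $\zeta\in(0,1)$, returns $y\in\Pcal$ with
\[
\E[G(y)-L(y)]\ \ge\ (\alpha^*(\beta,\gamma)-\eps)\,g(O)-\beta c(O)+\gamma r(O)-\zeta M
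\]
for all $0\le\gamma\le\beta\le1$ and all $O$ with $\ind_O\in\Pcal$. It makes $O_\eps(n^3/\zeta^2)$ value queries and runs in time polynomial in $n$ and $1/\zeta$.
\end{theorem}

For a matroid, the additive error can be removed.

\begin{theorem}\label{thm:matroid}
Fix $\eps>0$. There is a randomized polynomial-time algorithm for problem~\eqref{eq:problem} whose output satisfies \eqref{eq:goal} with $\alpha=\alpha^*(\beta,\gamma)-\eps$ for all $0\le\gamma\le\beta\le1$.
\end{theorem}

\item We prove that every one of these guarantees is optimal.

\begin{theorem}\label{thm:hard}
Fix $0\le\gamma\le\beta\le1$ and $\eps>0$. Suppose that a randomized algorithm satisfies \eqref{eq:goal} with $\alpha=\alpha^*(\beta,\gamma)+\eps$ on all partition matroids, possibly with an additive loss of $M$. Then it makes $2^{\Omega(n)}$ value queries in the worst case, for infinitely many $n$. The hard instances have $\ell\ge0$ if $\gamma=0$, and they have $\ell\le0$ if $\beta=1$.
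\end{theorem}

\item We give explicit guarantees with polynomial dependence on the accuracy, and we evaluate $\alpha^*$ on a two-dimensional region.

\begin{theorem}\label{thm:explicit}
Given $\beta\in(0,1]$, $\zeta\in(0,1)$ and a down-monotone solvable polytope $\Pcal$, a polynomial-time algorithm with $O(n^3/\zeta^2)$ value queries returns $y\in\Pcal$ such that, whenever $\ind_O\in\Pcal$,
\[
\E[G(y)-L(y)]\ \ge\ \frac{4\beta}{(2+\beta)^2}\,g(O)-\beta c(O)+\frac{\beta(4+\beta)}{(2+\beta)^2}\,r(O)-\zeta M .
\]
Moreover, $\alpha^*(\beta,\gamma)=1-\gamma$ whenever $1-\frac49\beta\le\gamma\le\beta$.
\end{theorem}

For costs, $\beta=2/3$ gives $\frac38g(O)-\frac23\ell(O)$, which improves both coefficients of \citet{LYG}. The first coefficient exceeds $\beta e^{-\beta}$ for every $\beta>0$, and it is larger than $0.384$ at $\beta=0.7$. The range in which the threshold has a closed form grows from $\gamma\ge1-1/e$ to $\gamma\ge5/9$ for rewards, and from $\beta\ge e/(e+1)$ to $\beta\ge9/13$ for arbitrary signs.

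\item We use the characterization to improve on the explicit curve when the costs nearly cancel the revenue.

\begin{theorem}\label{thm:small}
As $\beta\to0$, we have $\ \beta-\big(\frac34+o(1)\big)\beta^2\le\alpha^*(\beta)\le\beta-\frac23\beta^2(1-\beta)$.
\end{theorem}

Suppose that $\ell\ge0$ and $\ell(OPT)=(1-\mu)g(OPT)$ for a small constant margin $\mu$. Theorems~\ref{thm:matroid} and~\ref{thm:small}, with $\beta=2\mu/3$ and $\eps=\mu^3$, give a fraction $(\frac13-o(1))\mu$ of the optimal profit. The curves $\beta e^{-\beta}$ and $4\beta/(2+\beta)^2$ both give $(\frac14+o(1))\mu$.
\end{itemize}

Several ideas in the proofs come from earlier work. The reduction from a first-order comparison inequality to online linear optimization is that of \citet{PA}. Section~\ref{sec:matroid} follows the plan that \citet{CGLSZ} used for $\ell=0$. In that plan, comparison inequalities are dual to balanced tests, small coordinates are scaled together, their contribution to the optimum is recorded separately, and an intermediate range of coordinates is discarded. What we add is control of the marginal probabilities of the output. This produces the mean constraints in \eqref{eq:val}, whose Lagrange multipliers become the prices in the hard instances. Since the marginals must be tracked through every step, we prove the reduction in full. The hiding argument is the symmetry gap method of \citet{Von}. Theorem~\ref{thm:explicit} extends the two-chain comparison of \citet{AL}.

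\subsection{Organization}

Section~\ref{sec:prelim} collects definitions and basic lemmas. Section~\ref{sec:matroid} presents the algorithm and proves Theorems~\ref{thm:polytope} and~\ref{thm:matroid}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}, and Section~\ref{sec:explicit} proves Theorems~\ref{thm:explicit} and~\ref{thm:small}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set Functions}

We write $g(e|A)=g(A\cup\{e\})-g(A)$, and we identify a modular function with its vector of weights. The function $g$ is accessed through a value oracle, and $\ell$ is given explicitly. Real arithmetic and uniform sampling have unit cost. By submodularity, every marginal gain lies in $[-M,M]$, where
\[
M=\max_{e\in\Omega}\max\{g(e|\varnothing),\,-g(e|\Omega\setminus\{e\})\}.
\]
If $M=0$, then $g$ is constant and the problem is linear. We therefore assume $M>0$.

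\subsection{DR-submodular Functions}

Vector inequalities are coordinate-wise, $\circ$ is the coordinate-wise product, and $\|\cdot\|$ is the Euclidean norm. A $C^2$ function on a box is \emph{DR} if all its second partial derivatives are non-positive. A DR function is concave on every segment with comparable endpoints. Composition with an affine map whose linear part is entrywise non-negative preserves the DR property.

\begin{lemma}\label{lem:interior}
If $F\colon[0,1]^p\to\R_+$ is DR and $y\in[t,1-t]^p$, then $F(y)\ge t^2\max F$.
\end{lemma}

\begin{proof}
Let $z\in[0,1]^p$. Concavity and non-negativity give $F(tz)\ge tF(z)$. The point $y'=(y-t^2z)/(1-t)$ satisfies $tz\le y'\le\ind$ and $y=t(tz)+(1-t)y'$. Hence $F(y)\ge tF(tz)$.
\end{proof}

\subsection{Multilinear Extension}

Let $R_y$ contain each element $e$ independently with probability $y_e$. The multilinear extension $G(y)=\E g(R_y)$ is non-negative and DR, and $L(y)=\ip{\ell}{y}$. Since $\partial_eG(y)=\E\,g(e|R_y\setminus\{e\})$, two queries give an unbiased estimate of $\partial_eG(y)$ that lies in $[-M,M]$.

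The multilinear extension dominates the Lov\'asz extension, that is, $G(y)\ge\int_0^1g(\{e:y_e\ge t\})\,dt$ \citep[Lemma~A.4]{Von}. In particular,
\begin{equation}\label{eq:lovasz}
\|y-\ind_A\|_\infty\le t\quad\Longrightarrow\quad G(y)\ge(1-2t)g(A).
\end{equation}

\subsection{Polytopes}

A polytope $\Pcal\subseteq[0,1]^\Omega$ is \emph{down-monotone} if $\zero\le y\le x\in\Pcal$ implies $y\in\Pcal$. It is \emph{solvable} if linear functions can be maximized over it in polynomial time. Matroid polytopes have both properties. We use two standard tools.

First, let $z\in\R^\Omega$ and $t\in(0,n]$. The Frank--Wolfe method applied to $\frac12\|x-z\|^2$ finds, with $O(n/t)$ linear optimizations, a point $x\in\Pcal$ such that $\ip{z-x}{o-x}\le t$ for all $o\in\Pcal$ \citep[Theorem~2]{Jag}. We call $x$ a \emph{$t$-projection} of $z$.

Second, a point $y$ of a matroid polytope can be rounded in polynomial time to an independent set $S$ with $\E\ind_S=y$ and $\E g(S)\ge G(y)$ \citep{Von,CVZ}.

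\subsection{Tests}

\begin{lemma}\label{lem:trivial}
$\alpha^*(\beta,\gamma)\le\min\{\beta,1-\gamma\}$.
\end{lemma}

\begin{proof}
Take $q=(t,1-t)$ and $J=u_1(1-v_2)+\frac{1-t}{t}v_1(1-u_2)$, a form of the directed cut example of \citet{Von}. This is a test with $J(z^*)=1$. For $w\le q$ we have $H(w)=w_1(1-w_2)/t\le\min\{w_1/t,\,1-w_2\}$. Thus $\val_{\beta,\gamma}(J)\le\min\{\beta,\,1-\gamma(1-t)\}$. Let $t\to0$.
\end{proof}

Fix a smooth non-increasing function $\kappa\colon\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. The next lemma is a version of the interpolation of \citet{Von} that tolerates a small first-order error.

\begin{lemma}\label{lem:cutoff}
For all $K,\eta>0$ and all dimensions $p,p'$ there is $\tau\in(0,1)$ with the following property. Let $\Psi,\bar\Psi$ be $C^2$ functions on a box in $\R^p$, possibly unbounded. Let $d$ be a $C^2$ map from this box to $\R^{p'}$ whose first and second partial derivatives are bounded by $K$. Suppose that $E=\Psi-\bar\Psi$ satisfies
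\[
|E|\le K(\|d\|^2+\tau^2),\qquad\|\nabla E\|\le K(\|d\|+\tau).
\]
Then there is a smooth function $\psi$ of $\|d\|$ with values in $[0,1]$, equal to $0$ for $\|d\|\le\tau$ and to $1$ for $\|d\|\ge1$, such that all entries of
\[
\nabla^2\big(\psi\Psi+(1-\psi)\bar\Psi\big)-\psi\nabla^2\Psi-(1-\psi)\nabla^2\bar\Psi
\]
have absolute value at most $\eta$.
\end{lemma}

\begin{proof}
Let $\tau=e^{-t}$ with $t\ge1$, and put $\psi=1-\kappa\big(t^{-1}\ln(\|d\|/\tau)\big)$. The $(i,j)$ entry in question is
\[
\partial_i\psi\,\partial_jE+\partial_j\psi\,\partial_iE+E\,\partial_{ij}\psi .
\]
It vanishes unless $\tau\le\|d\|\le1$. In that range $\partial_i\psi=O(1/(t\|d\|))$ and $\partial_{ij}\psi=O(1/(t\|d\|^2))$, while $E=O(\|d\|^2)$ and $\nabla E=O(\|d\|)$. The implied constants depend only on $K,p,p'$. The entry is therefore $O(1/t)$, and it suffices to take $t$ large.
\end{proof}

\section{Matroid Constraint}\label{sec:matroid}

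We first solve the relaxation $\max\{G(y)-L(y):y\in\Pcal\}$. In this section $\eps=1/N$ for an integer $N\ge20$, and $\theta=1-\eps$. We prove Theorem~\ref{thm:polytope} with $19\eps$ in place of $\eps$, which is equivalent.

Algorithm~\ref{alg:main} uses two finite families whose descriptions depend only on $\eps$. A \emph{field} $f\in\Fcal$ assigns a direction $f(x)\in\R^\Omega$ to each state $x\in\Pcal$. A \emph{thinning} $Y\in\Ycal$ turns $x$ into a random point below $x$. The families, the routine \textsc{Ascent} and the constant $K_\Fcal$ are defined in the next two subsections.

\begin{algorithm}[htbp]
\caption{\textsc{Ascent and Thinning}}\label{alg:main}
\KwIn{functions $g$ and $\ell=c-r$, polytope $\Pcal$, errors $\eps$ and $\zeta$}
\KwOut{a point of $\Pcal$}
Let $y_0$ maximize $-L$ over $\Pcal$, and set $\Ccal\leftarrow\{y_0\}$ and $T\leftarrow\lceil(4K_\Fcal n/\zeta)^2\rceil$\;
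\ForEach{$f\in\Fcal$ and $\beta',\gamma'\in\eps\mathbb{Z}\cap[-1,2]$}{
$x\leftarrow\textsc{Ascent}(f,\ \gamma'r-\beta'c,\ T)$\;
Apply each thinning in $\Ycal$ once to $x$, and add the results to $\Ccal$\;
}
Estimate $G(y)$ for each $y\in\Ccal$ from $\lceil16|\Ccal|^2n/\zeta^2\rceil$ samples\;
\Return the point of $\Ccal$ with the largest estimate of $G-L$\;
\end{algorithm}

\subsection{Feasibility of Solution}

A \emph{scale} is an integer $k\ge1$. For each scale, Lemma~\ref{lem:technical} will supply integers $D\ge1$ and $k'>k$ and a number $\xi\in(0,1)$, all depending only on $\eps$ and $k$. With $\delta=\theta^{k'}$, they satisfy $(D+2)\delta\le\eps$.

Put $q_j=\theta^j$ for $1\le j\le k$. A state $x\in[0,1]^\Omega$ divides $\Omega$ into the classes
\[
B_j=\{e:\theta^j<x_e\le\theta^{j-1}\}\quad(1\le j\le k),\qquad B_0=\{e:x_e\le\delta\},
\]
and the \emph{gap} $C=\{e:\delta<x_e\le\theta^k\}$. We use the $N$ scales $k_1=1$ and $k_{i+1}=k_i'$ for $i<N$. Their gaps are pairwise disjoint.

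Let $X_0,X_1$ be independent random variables with a fixed $C^3$ density supported in $[\frac14,\frac34]$. A shifted and rescaled sum of five uniform variables will do. For $s\in[0,D+1]$ and $w\in[0,1]^k$, define a random point $Y(s,w)\in[0,1]^\Omega$ by
\begin{equation}\label{eq:Y}
Y_e(s,w)=\begin{cases}
(\theta s+\eps X_0)x_e,&e\in B_0,\\
\theta w_j+\eps X_1q_j,&e\in B_j,\ j\ge1,\\
0,&e\in C.
\end{cases}
\end{equation}
Let $\Gamma\subset[0,D+1]\times[0,1]^k$ be a product grid of mesh at most $\xi$. We require that it contain the values $0,1,D+1$ of $s$ and the values $0,q_j,1$ of $w_j$. Let $\Gamma_0$ be the part of $\Gamma$ where $s\le1$ and $w\le q$. The family $\Ycal$ consists of the maps $x\mapsto Y(s,w)$ with $(s,w)\in\Gamma_0$, over all $N$ scales.

A distribution $\nu$ on $\Gamma_0$ is \emph{admissible} for $(\beta,\gamma)$ if $\gamma\cdot(1,q)\le\E_\nu(s,w)\le\beta\cdot(1,q)$.

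\begin{lemma}\label{lem:feasible}
Every thinning satisfies $\zero\le Y\le x$, so $Y\in\Pcal$ whenever $x\in\Pcal$. Suppose that we choose one of the $N$ scales uniformly, and then draw $(s,w)$ from an admissible distribution at that scale. Then
\[
(\gamma-3\eps)x\le\E Y\le(\beta+\eps)x .
\]
\end{lemma}

\begin{proof}
For $e\in B_j$ with $j\ge1$ we have $\theta x_e\le q_j<x_e$. Thus \eqref{eq:Y} gives $Y\le x$ and $\E Y\le(\beta+\eps)x$. An element lies in the gap for at most one scale. At every other scale $\E Y_e\ge\theta^2\gamma x_e$. Averaging gives $\E Y_e\ge\theta^3\gamma x_e\ge(\gamma-3\eps)x_e$.
\end{proof}

\subsection{Fields and Their Estimators}

Fix a scale. Let $\bar y$ equal $(D+2)x_e$ on $B_0$, one on $B_1\cup\dots\cup B_k$, and zero on $C$. List $B_0$ as $e_1,e_2,\dots$ in non-increasing order of $x_e$, breaking ties by index, and put $A_i=\{e_1,\dots,e_i\}$. Let $p$ be the vector supported on $B_0$ with
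\[
p_{e_i}=G(\bar y+\theta\ind_{A_i})-G(\bar y+\theta\ind_{A_{i-1}})=\theta\,\partial_{e_i}G(\bar y+\theta\ind_{A_{i-1}}).
\]
\citet{AD} use a greedy vector of this kind in their normalization. The \emph{basic fields} at this scale are
\begin{equation}\label{eq:fields}
\pm\theta^2\,\ind_{B_j}\circ\E\nabla G(Y(s,w)),\qquad
\theta\,\ind_{B_0}\circ\E\nabla G(Y(s,w)),\qquad -p,
\end{equation}
where $1\le j\le k$ and $(s,w)\in\Gamma$.

To form a member of $\Fcal$, take a linear combination of the basic fields at each scale, and average over the $N$ scales. The coefficients range over a finite grid in $[0,1/\xi]$. Its mesh depends only on $\eps$ and $k$, and it is fixed in the proof of Lemma~\ref{lem:comparison}.

Every coordinate in \eqref{eq:fields} is a multiple of an expected marginal gain. Hence each $f\in\Fcal$ has an unbiased estimator that uses $O_\eps(n)$ queries. Its coordinates are bounded by $K_\Fcal M$, where $K_\Fcal\ge1$ depends only on $\eps$.

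The routine \textsc{Ascent} is the projected ascent of \citet{Zin}. We start it at a maximizer of the fixed linear term, so that the size of $\ell$ does not enter the error.

\begin{lemma}\label{lem:ascent}
Let a field $f$ have an unbiased estimator with coordinates in $[-B,B]$, and let $b\in\R^\Omega$. There is a routine $\textsc{Ascent}(f,b,T)$ that uses $T$ estimates and $O(T^2)$ linear optimizations, and returns a random $x\in\Pcal$ with
\[
\E\ip{f(x)+b}{o-x}\le2Bn/\sqrt T\qquad\text{for every }o\in\Pcal .
\]
\end{lemma}

\begin{proof}
Put $h=1/(B\sqrt T)$, and let $x_1$ maximize $\ip{b}{\cdot}$ over $\Pcal$. At step $t$, draw a fresh estimate $\hat f_t$ of $f(x_t)$, and let $x_{t+1}$ be an $(n/T)$-projection of $x_t+h(\hat f_t+b)$. Return a uniformly random one of $x_1,\dots,x_T$.

The projection property and the bound $h^2\|\hat f_t\|^2\le n/T$ give
\begin{align*}
h\ip{\hat f_t+b}{o-x_{t+1}}&\le\tfrac12\big(\|o-x_t\|^2-\|o-x_{t+1}\|^2-\|x_{t+1}-x_t\|^2\big)+\tfrac nT,\\
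h\ip{\hat f_t}{x_{t+1}-x_t}&\le\tfrac12\|x_{t+1}-x_t\|^2+\tfrac n{2T}.
\end{align*}
Adding these and summing over $t$, we obtain
\[
h\sum_{t=1}^T\ip{\hat f_t+b}{o-x_t}\le2n+h\ip{b}{x_{T+1}-x_1}\le2n .
\]
Divide by $hT$ and take expectations.
\end{proof}

\subsection{A Technical Lemma}

This subsection relates the fields to tests. Fix a scale $k$, and let $D,k',\xi$ be any parameters with $(D+2)\delta\le\eps$.

Consider a triple $(g,x,O)$, where $g$ is a non-negative submodular function on some ground set, $x$ is a state and $O$ is a set. Write $o=\ind_O$. For $s\in[0,D+2]$ and $z=(u,v)\in[0,1]^{2k}$, define
\[
y_e(s,z)=\begin{cases}
sx_e,&e\in B_0,\\
w_j+\theta(o_e-x_e)(u_j-v_j),&e\in B_j,\ j\ge1,\\
0,&e\in C.
\end{cases}
\]
For $e\in B_j$ with $j\ge1$ we have $0\le q_j-\theta x_e\le\eps$. Therefore
\begin{equation}\label{eq:convex}
y_e=t_eu_j+(1-t_e)v_j,\qquad\text{where }t_e=\theta o_e+q_j-\theta x_e\in[\theta o_e,\ \theta o_e+\eps]\subseteq[0,1].
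\end{equation}
Put
\[
F_0(s,z)=G(y(s,z)),\qquad F_1(s,z)=G(y(s,z)+\theta\ind_{O\cap B_0}).
\]
A \emph{profile} is a finite non-negative linear combination of such pairs $(F_0,F_1)$. Every profile has the following properties.
\begin{itemize}
\item[(P1)] $F_0$ and $F_1$ are non-negative DR polynomials.
\item[(P2)] $F_1-F_0$ is non-increasing in every variable.
\item[(P3)] $\partial_sF_0\ge-2\delta F_0$.
\end{itemize}
The first two hold because $G$ is DR and $y$ is linear with non-negative coefficients. For the third, $F_0(\cdot,z)$ extends to a non-negative concave function on $[0,1/\delta]$, and $1/\delta-s\ge1/(2\delta)$.

For $s\in[0,D+1]$, define the smoothed functions
\[
\Phi_i(s,z)=\E F_i\big(\theta s+\eps X_0,\ \theta z+\eps X_1(q,q)\big),\qquad U=\Phi_1-\Phi_0 .
\]
The functions $\Phi_i$ are non-negative and DR, and $U$ is non-increasing. For a single triple, $\Phi_0(s,w,w)=\E G(Y(s,w))$.

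\begin{lemma}\label{lem:bounds}
There is a constant $K$, depending only on $\eps$ and $k$, such that every profile satisfies the following for $i\in\{0,1\}$.
\begin{enumerate}
\item[(i)] $F_i(s,z)\le K\max\{1,s\}\,\Phi_i(s',z')$ for all $s,z,z'$ and all $s'\in[0,1]$.
\item[(ii)] Each derivative of $\Phi_i$ of order at most three in $s$ and at most two in $z$ is bounded in absolute value by $K\max F_i$.
\item[(iii)] $U$, $\nabla_zU$ and $\nabla_z\partial_sU$ are bounded by $K\max|F_1-F_0|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points averaged in $\Phi_i(s',z')$ lie in $[t,1-t]^{2k+1}$ with $t=\eps q_k/4$. So Lemma~\ref{lem:interior} gives (i) for $s\le1$. For $s\ge1$, concavity gives $F_i(s,z)\le sF_i(1,z)$.

For (ii), first average over $X_1$ only. A derivative in the direction $(q,q)$ equals $\theta/\eps$ times a derivative in $X_1$, and integration by parts moves it onto the density. Thus the second derivative in the direction $(q,q)$ is $O_\eps(\max F_i)$. This derivative is a combination of all second partial derivatives in $z$, with coefficients at least $q_k^2$. They all have the same sign, so each is $O_{\eps,k}(\max F_i)$. On the unit cube, first derivatives are bounded in terms of values and second derivatives. Now average over $X_0$, and move all derivatives in $s$ onto its density.

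The proof of (iii) is the same. It uses one derivative in the direction $(q,q)$, together with the fact that all first derivatives of $F_1-F_0$ have the same sign.
\end{proof}

The \emph{defects} of a profile are the numbers
\begin{equation}\label{eq:defects}
\pm\Delta_j\Phi_0(s,w,w),\qquad(U-\partial_s\Phi_0)(s,w,w),\qquad\big((1-\delta)F_0-F_1\big)(D+2,\ind,\ind),
\end{equation}
where $1\le j\le k$ and $(s,w)\in\Gamma$. They are linear in the profile. To each defect $\rho$ we associate the field $f_\rho$ in the same position of \eqref{eq:fields}.

\begin{lemma}\label{lem:defects}
The profile of a single triple satisfies $\rho\le\ip{f_\rho(x)}{o-x}$ for every defect $\rho$. It also satisfies $\Phi_1(0,z^*)\ge(1-4\eps)g(O\setminus C)$.
\end{lemma}

\begin{proof}
The operator $\Delta_j$ keeps $w_j$ fixed and increases $u_j-v_j$ at unit rate. At a point $(s,w,w)$, the chain rule therefore gives
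\[
\Delta_j\Phi_0=\theta^2\sum_{e\in B_j}(o_e-x_e)\,\E\partial_eG(Y),\qquad
\partial_s\Phi_0=\theta\sum_{e\in B_0}x_e\,\E\partial_eG(Y).
\]
Concavity along $\ind_{O\cap B_0}$ gives $U\le\theta\sum_{e\in B_0}o_e\,\E\partial_eG(Y)$. This proves the claim for the first two kinds of defect.

At the point $(D+2,\ind,\ind)$ we have $y=\bar y$, and submodularity gives $F_1-F_0\ge\ip{p}{o}$. Each prefix sum of $p$ is at least $-G(\bar y)$, and the weights $x_{e_i}\le\delta$ are non-increasing. Summation by parts gives $\ip{p}{x}\ge-\delta G(\bar y)$. Hence $(1-\delta)F_0-F_1\le\ip{-p}{o-x}$.

Finally, by \eqref{eq:convex}, every argument of $G$ that occurs in $\Phi_1(0,z^*)$ is within $2\eps$ of $\ind_{O\setminus C}$ in each coordinate. Apply \eqref{eq:lovasz}.
\end{proof}

The main step is to turn a profile with small defects into a test. Its feasible diagonal points will correspond linearly to the points $(s,w)$, so the mean constraints in \eqref{eq:val} carry over exactly.

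\begin{lemma}\label{lem:technical}
For every $\eps$ and $k$ there are $D,k',\xi$, with $(D+2)\delta\le\eps$, for which the following holds. Suppose that a profile has $\Phi_1(0,z^*)=1$ and that all its defects are at most $\xi$. Then for all $0\le\gamma\le\beta\le1$ there is an admissible distribution $\nu$ with
\[
\E_\nu\Phi_0(s,w,w)\ge\alpha^*(\beta,\gamma)-8\eps .
\]
\end{lemma}

\begin{proof}
We choose the parameters in the order $D,\eta,\tau$, and then $\xi$ and $\delta$. The symbol $K_0$ denotes constants that depend only on $\eps$ and $k$. The symbol $K_1$ may also depend on $D$, and $K_2$ may also depend on $\eta$. Their values may change between occurrences. None of them depends on $\xi$, on $\delta$ or on the profile. Subscripts $a,s,z$ on functions denote partial derivatives.

\medskip\noindent\textbf{Step 1: uniform bounds.}
Lemma~\ref{lem:bounds}(i) gives $F_1\le K_0\max\{1,s\}$. The last defect in \eqref{eq:defects} then gives $F_0(D+2,\ind,\ind)\le K_1$. By that defect and (P2), everywhere on the domain
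\[
-\xi-K_1\delta\le F_1-F_0\le F_1(0,\zero,\zero)\le K_0 .
\]
For small $\xi$ and $\delta$, the left side is at least $-\eps$. It follows that $F_0\le K_1$. Using (P3) and decreasing $\delta$ if necessary, we get
\begin{equation}\label{eq:step1a}
U\ge-\eps,\qquad\partial_s\Phi_0\ge-\eps .
\end{equation}
The derivatives in Lemma~\ref{lem:bounds}(ii) are bounded by $K_1$, and the quantities in Lemma~\ref{lem:bounds}(iii) are bounded by $K_0$. Since $\Gamma$ has mesh at most $\xi$, at \emph{every} point $(s,w,w)$ we have, for small $\xi$,
\begin{equation}\label{eq:step1b}
|\Delta_j\Phi_0|\le K_1\xi,\qquad U-\partial_s\Phi_0\le K_1\xi\le\eps .
\end{equation}

\medskip\noindent\textbf{Step 2: removing the contribution of $O\cap B_0$ for large $s$.}
Put $V(s,z)=\kappa(s/D)(U(s,z)+\eps)$. This function is non-negative and non-increasing. It vanishes for $s\ge D$, and we extend it by zero to all larger $s$.

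Let $a\in[0,1]$. The Hessian of $\Phi_0+aV$ in $(s,z)$ is a convex combination of the Hessians of $\Phi_0$ and $\Phi_1$, plus terms that contain a derivative of $\kappa$. These extra terms are at most $K_0/D$ in the $(s,z)$ entries. In the $(s,s)$ entry they are at most $C_\kappa|U_s|/D+K_0/D^2$, where $C_\kappa=2\max|\kappa'|$.

The function $U_s$ is non-positive and $K_0$-Lipschitz in $z$. So there is a net $Z\subset[0,1]^{2k}$ of size at most $K_0$ such that
\[
|U_s(s,z)|\le\frac{\eps}{4C_\kappa}-\sum_{z'\in Z}U_s(s,z')\qquad\text{for all }s,z .
\]
The extra $(s,s)$ term is therefore at most
\[
m(s)=\frac{\eps}{4D}+\frac{K_0}{D^2}-\frac{C_\kappa}{D}\sum_{z'\in Z}U_s(s,z').
\]
Since $|U|\le K_0$, we have $\int_0^{D+1}m\le\eps/2+K_0/D$. Define $h$ by $h(0)=0$ and $h'(s)=\int_s^{D+1}m$, and put
\[
A(s,z)=\Phi_0(s,z)+3\eps s+h(s)+\frac{\eps s}{k}\sum_{j=1}^k(1-w_j).
\]
The $(s,z)$ derivatives of the last term are at most $-(\eps/k)\min\{q_k,\eps\}$. Choose $D$ so large that they outweigh the extra terms $K_0/D$, and that $h'(0)\le\eps$. This choice depends only on $\eps$ and $k$.

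As $h''=-m$, the function $A+aV$ is DR in $(s,z)$ for each $a\in[0,1]$. By \eqref{eq:step1a} and \eqref{eq:step1b},
\begin{equation}\label{eq:step2}
A_s\ge\eps\ \text{ everywhere},\qquad A_s-V\ge\eps\ \text{ if }u=v,\qquad A\le\Phi_0+5\eps\ \text{ if }s\le1 .
\end{equation}
We also have $A\ge\Phi_0$ and $\Delta_jA=\Delta_j\Phi_0$. The functions $A$, $A_s$ and $V$, with their derivatives up to order two, are bounded by $K_1$.

\medskip\noindent\textbf{Step 3: matching the derivatives in $a$ and $s$.}
Fix a smooth $\varphi\colon\R\to\R_+$ with bounded second derivative, such that $0\le\varphi'\le1$ and $\varphi(t)=t$ for $t\ge\eps$. For a small $\eta>0$ put
\[
\sigma(s)=\int_0^s\kappa(t-D)\,dt,\qquad\omega(a)=\int_0^a\kappa(t/\eta)\,dt .
\]
Both functions are concave and non-decreasing. We have $\sigma(s)=s$ for $s\le D$, and $\sigma$ is constant for $s\ge D+1$. Also $\omega'(0)=1$ and $0\le\omega\le\eta$. For $a\in[0,1]$ and $s\ge0$, define
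\[
\Psi(a,s,z)=A(\sigma(s),z)+aV(s,z)+\omega(a)\,\sigma'(s)\,\varphi\big(A_s(\sigma(s),z)-V(s,z)\big).
\]
This function is non-negative, and $\Psi(1,0,z^*)\ge\Phi_1(0,z^*)=1$. Its second derivatives are bounded by $K_2$. For $s\ge D+1$ it depends on $z$ only.

We claim that all second partial derivatives of $\Psi$ are at most $K_1\eta$. First consider
\[
\Psi_a=V+\omega'\sigma'\varphi(A_s-V).
\]
It is non-increasing in $a$. For $s\le D$ we have $\sigma'=1$ and $0\le\omega'\varphi'\le1$. So $\Psi_a$ is a non-decreasing function of $V$ and $A_s$, both of which are non-increasing in $(s,z)$. For $s\ge D$ we have $V=0$, and $\Psi_a$ is a product of non-negative non-increasing functions. Hence every second derivative involving $a$ is non-positive.

Next, $A(\sigma(s),z)+aV(s,z)$ is DR in $(s,z)$. For $s\le D$ this is Step~2. For $s\ge D$ it follows from $A_s\ge0$ and the concavity of $\sigma$. The last term of $\Psi$ changes each second derivative in $(s,z)$ by at most $K_1\eta$. This proves the claim.

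By \eqref{eq:step2}, at every point $(0,s,w,w)$ the argument of $\varphi$ is at least $\eps$. Considering $s\le D$ and $s\ge D$ separately, we find that at these points
\begin{equation}\label{eq:step3}
\Psi_a=\sigma'A_s=\Psi_s,\qquad|\Delta_j\Psi|\le K_1\xi .
\end{equation}

\medskip\noindent\textbf{Step 4: making the balance exact.}
The function $\bar\Psi(a,s,z)=A(\sigma(a+s),w,w)$ is non-negative and DR. Put $E=\Psi-\bar\Psi$. At a point $(0,s,w,w)$, equation~\eqref{eq:step3} gives $E=E_a=E_s=0$, and we have $\partial_{u_j}E=-\partial_{v_j}E=\Delta_j\Psi$. Let
\[
d=\big(a\,\kappa(s-D-1),\ u-v\big).
\]
Taylor's theorem around $(0,s,w,w)$ yields
\[
|E|\le K_2(\|d\|^2+\xi^2),\qquad\|\nabla E\|\le K_2(\|d\|+\xi).
\]
Here we used that $d=(a,u-v)$ for $s\le D+1$, and that $E$ depends only on $z$ for $s\ge D+1$.

Take $\tau$ from Lemma~\ref{lem:cutoff} with tolerance $\eta$, and require $\xi\le\tau$. Then all second derivatives of $\Psi^*=\psi\Psi+(1-\psi)\bar\Psi$ are at most $K_1\eta$. For $s\ge D+2$, the function $\Psi^*$ depends only on $z$. Put
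\[
J=\Psi^*+\eps Q,\qquad Q=2-\exp\Big(-\sum_jw_j\Big)-\exp\Big(-a-s-\sum_jw_j\Big).
\]
The function $Q$ is DR and takes values in $[0,2]$. Its second derivatives in $z$ are at most $-1/K_1$ everywhere, and all its second derivatives are at most $-1/K_1$ for $s\le D+2$. So $J$ is DR once $\eta$ is small in terms of $\eps$, $k$ and $D$. Moreover, $J\ge0$ and $J(1,0,z^*)\ge1$. Wherever $\|d\|\le\tau$, the function $J=\bar\Psi+\eps Q$ depends only on $a+s$ and $w$.

\medskip\noindent\textbf{Step 5: reading off a test.}
Choose a rational $q_0\in(0,1)$ with $(D+2)q_0/(1-q_0)<\tau$. Introduce a further pair $(u_0,v_0)\in[0,1]^2$ through
\[
a=u_0,\qquad s=\frac{1-q_0}{q_0}\,v_0,\qquad\text{so that}\quad a+s=\frac{w_0}{q_0}.
\]
Consider a point with $u_0=v_0$ and $u=v$. If $s\ge D+2$, then $d=0$. Otherwise $\|d\|\le a=sq_0/(1-q_0)<\tau$. Thus $J$ depends only on $w_0,\dots,w_k$ in a neighborhood of the diagonal. It is therefore a test for $(q_0,q_1,\dots,q_k)$, and its value at $(\ind,\zero)$ is at least one.

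For $w_0\le q_0$, inequality~\eqref{eq:step2} gives
\[
H(w_0,w)\le\Phi_0(w_0/q_0,w,w)+7\eps .
\]
By the definition of $\alpha^*$, there is a random point $(s,w)\le(1,q)$ whose mean lies between $\gamma\cdot(1,q)$ and $\beta\cdot(1,q)$, and for which $\E\Phi_0(s,w,w)\ge\alpha^*(\beta,\gamma)-7\eps$. Round each coordinate at random to a neighboring grid value, preserving its mean. The resulting distribution is admissible, and the loss is at most $K_1\xi\le\eps$.
\end{proof}

\subsection{Performance Guarantee}

By duality, Lemma~\ref{lem:technical} gives one field and one distribution of thinnings that work for all instances.

\begin{lemma}\label{lem:comparison}
Let $\alpha=\alpha^*(\beta,\gamma)\ge15\eps$. There are a field $f\in\Fcal$ and a distribution on $\Ycal$ such that every triple $(g,x,O)$ satisfies
\[
\E G(Y)+\ip{f(x)}{\ind_O-x}\ge(\alpha-15\eps)g(O),\qquad(\gamma-3\eps)x\le\E Y\le(\beta+\eps)x .
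\]
\end{lemma}

\begin{proof}
Fix a scale and consider the following game. The maximizer chooses an admissible $\nu$ and a coefficient $\lambda_\rho\in[0,1/\xi]$ for each defect. The minimizer chooses a profile with $\Phi_1(0,z^*)=1$. The payoff is $\E_\nu\Phi_0+\sum_\rho\lambda_\rho\rho$, where $\E_\nu\Phi_0$ abbreviates $\E_\nu\Phi_0(s,w,w)$.

Against any fixed profile, the maximizer can obtain $\alpha-8\eps$. If all defects are at most $\xi$, this is Lemma~\ref{lem:technical}. Otherwise the coefficient $1/\xi$ on one large defect gives a payoff of at least $1\ge\alpha$.

Both strategy sets are convex, and that of the maximizer is compact. The payoff is affine in each strategy, and it depends on the profile through finitely many linear functionals. By the minimax theorem \citep{Sion}, a single pair $(\nu,\lambda)$ satisfies
\begin{equation}\label{eq:minimax}
\E_\nu\Phi_0+\sum_\rho\lambda_\rho\rho\ \ge\ (\alpha-8\eps)\,\Phi_1(0,z^*)
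\end{equation}
for all normalized profiles. By homogeneity, \eqref{eq:minimax} holds for every triple with $\Phi_1(0,z^*)>0$. For the remaining triples, add a positive constant to $g$ and let it tend to zero.

Parts (i) and (ii) of Lemma~\ref{lem:bounds} give $|\rho|\le K_1(\E_\nu\Phi_0+\Phi_1(0,z^*))$, where $K_1$ depends only on $\eps$, $k$ and $D$. Choose the coefficient grid in the definition of $\Fcal$ so fine that every $\lambda$ has a grid vector $\lambda'\ge0$ with $\|(1+\eps)\lambda'-\lambda\|_1\le\eps/K_1$. Then \eqref{eq:minimax} implies
\[
(1+\eps)\Big(\E_\nu\Phi_0+\sum_\rho\lambda'_\rho\rho\Big)\ge(\alpha-9\eps)\,\Phi_1(0,z^*).
\]
By Lemma~\ref{lem:defects}, with $(s,w)$ drawn from $\nu$,
\[
\E G(Y(s,w))+\Big\langle\sum_\rho\lambda'_\rho f_\rho(x),\,\ind_O-x\Big\rangle\ge(\alpha-9\eps)(1-5\eps)\,g(O\setminus C).
\]

Now average over the $N$ scales. Their gaps $C_1,\dots,C_N$ are disjoint, so submodularity gives
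\[
\sum_{i=1}^N\big(g(O)-g(O\setminus C_i)\big)\le g(O)-g\Big(O\setminus\bigcup_iC_i\Big)\le g(O).
\]
The average of $g(O\setminus C_i)$ is thus at least $(1-\eps)g(O)$, and the first inequality follows. The bounds on $\E Y$ are those of Lemma~\ref{lem:feasible}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
All points of $\Ccal$ are feasible by Lemma~\ref{lem:feasible}. Fix $\beta,\gamma$ and $O$, put $\alpha=\alpha^*(\beta,\gamma)$, and let
\[
\Pi=\E\max_{y\in\Ccal}\big(G(y)-L(y)\big).
\]
The set $\{e\in O:\ell_e<0\}$ is feasible and $G\ge0$, so the candidate $y_0$ gives
\begin{equation}\label{eq:y0}
\Pi\ge G(y_0)-L(y_0)\ge r(O).
\end{equation}
We claim that
\begin{equation}\label{eq:Pi}
\Pi\ge(\alpha-19\eps)g(O)-\beta c(O)+\gamma r(O)-\zeta M/2 .
\end{equation}
If $\alpha<15\eps$, this follows from \eqref{eq:y0}.

Otherwise take $f$ and the random thinning $Y$ from Lemma~\ref{lem:comparison}. Consider the iteration of Algorithm~\ref{alg:main} with this field and with
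\[
\beta'\in[\beta+\eps,\beta+2\eps],\qquad\gamma'\in[\gamma-4\eps,\gamma-3\eps].
\]
Put $b=\gamma'r-\beta'c$. Conditionally on $x$, the bounds on $\E Y$ give $-\E L(Y)\ge\ip{b}{x}$. Lemmas~\ref{lem:comparison} and~\ref{lem:ascent} now yield
\begin{align}
\Pi&\ge(\alpha-15\eps)g(O)+\ip{b}{\ind_O}-\E\ip{f(x)+b}{\ind_O-x}\notag\\
&\ge(\alpha-15\eps)g(O)-(\beta+4\eps)c(O)+(\gamma-4\eps)r(O)-\zeta M/2 .\label{eq:almost}
\end{align}
Combine \eqref{eq:y0} and \eqref{eq:almost} with weights $t=4\eps/\alpha$ and $1-t$. Lemma~\ref{lem:trivial} gives $t\beta\ge4\eps$ and $t(1-\gamma)\ge4\eps$. Hence
\[
(1-t)(\beta+4\eps)\le\beta,\qquad(1-t)(\gamma-4\eps)+t\ge\gamma,\qquad(1-t)(\alpha-15\eps)\ge\alpha-19\eps,
\]
which proves \eqref{eq:Pi}.

Changing one element of $R_y$ changes $g(R_y)$ by at most $M$. By the Efron--Stein inequality, $g(R_y)$ has variance at most $nM^2$. Given $\Ccal$, the expected sum of the absolute errors of the final estimates is therefore at most $\zeta M/4$. Selecting the best estimate loses at most $\zeta M/2$ in expectation.

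There are $O_\eps(1)$ calls to \textsc{Ascent}. Each has $T=O_\eps(n^2/\zeta^2)$ steps, and each step makes $O_\eps(n)$ queries. The final estimates need $O_\eps(n/\zeta^2)$ further queries.
\end{proof}

\subsection{Rounding}

Rounding the point of Theorem~\ref{thm:polytope} gives an independent set with the same guarantee. It remains to remove the term $\zeta M$.

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
For each value $t\in\{g(A):|A|\le1\}$ with $t\ge g(\varnothing)$, restrict the instance to $\{e:g(\{e\})\le t\}$. Apply Theorem~\ref{thm:polytope} with $\zeta=\eps^2/n$, and round the result. Add to these sets all independent sets of size at most one, and an independent set maximizing $-\ell$. Return the set of largest profit in this list.

Fix $O,\beta,\gamma$, and put $\alpha=\alpha^*(\beta,\gamma)$. The profit is always at least $r(O)$, which suffices if $\alpha<\eps$. Assume $\alpha\ge\eps$, and let $t=\max\{g(A):A\subseteq O,\ |A|\le1\}$. The restricted instance for $t$ contains $O$. By subadditivity its values lie in $[0,nt]$, so its marginal bound $M$ is at most $nt$.

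If $t\le g(O)/\eps$, then $\zeta M\le\eps g(O)$, and \eqref{eq:goal} holds with coefficient $\alpha-2\eps$. Otherwise the list contains a set of profit at least $g(O)/\eps-c(O)$. The best profit is then at least
\[
\eps\big(g(O)/\eps-c(O)\big)+(1-\eps)r(O)\ \ge\ g(O)-\beta c(O)+\gamma r(O),
\]
because Lemma~\ref{lem:trivial} gives $\beta\ge\eps$ and $\gamma\le1-\eps$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\section{Query Lower Bound}\label{sec:hard}

We first convert the mean constraints in \eqref{eq:val} into prices. For a vector $p$, let $p^+$ and $p^-$ be its positive and negative parts.

\begin{lemma}\label{lem:prices}
For every test $J$ and every $\eps>0$ there is $p\in\R^k$ such that
\begin{equation}\label{eq:prices}
H(w)-\ip{p}{w}\le\val_{\beta,\gamma}(J)+\eps-\beta\ip{p^+}{q}+\gamma\ip{p^-}{q}\qquad\text{for all }\zero\le w\le q .
\end{equation}
We may take $p\ge\zero$ if $\gamma=0$, and $p\le\zero$ if $\beta=1$.
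\end{lemma}

\begin{proof}
The convex hull of $\{(w,H(w)):\zero\le w\le q\}$ is compact. By \eqref{eq:val}, it is disjoint from the closed convex set
\[
\{(w',h):\gamma q\le w'\le\beta q,\ h\ge\val_{\beta,\gamma}(J)+\eps\}.
\]
So some linear functional $\lambda h-\ip{p}{w}$ is strictly smaller on the first set than on the second. The second set is unbounded in $h$, so $\lambda\ge0$. The projections of the two sets on $w$ intersect, so $\lambda\ne0$. Scale to $\lambda=1$. Minimizing the functional over the second set gives \eqref{eq:prices}.

If $\gamma=0$, replacing $p$ by $p^+$ leaves the right side unchanged and does not increase the left side. If $\beta=1$, replacing $p$ by $-p^-$ adds $\ip{p^+}{q}$ to the right side and at most that much to the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We rule out the coefficient $\alpha^*(\beta,\gamma)+4\eps$, which is equivalent to the claim. Choose a test with $J(z^*)=1$ and $\val_{\beta,\gamma}(J)\le\alpha^*(\beta,\gamma)+\eps$. Take $p$ from Lemma~\ref{lem:prices}.

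The function $z\mapsto H(w)$ is DR. The difference $J(z)-H(w)$ vanishes on the diagonal, together with its gradient. So Lemma~\ref{lem:cutoff} applies with $d=u-v$. If its tolerance is small enough, then
\[
J^*(z)=\psi J(z)+(1-\psi)H(w)+\eps\Big(1-\exp\Big(-\sum_jw_j\Big)\Big)
\]
is non-negative and DR, since all second derivatives of the last term are below a negative constant. We have $J^*(z^*)\ge1$. For $\|u-v\|\le\tau$ we have $J^*(z)=H^*(w)$, where $H^*(w)=J^*(w,w)\le H(w)+\eps$.

Let $m$ be a large common multiple of the denominators of the $q_j$. The ground set consists of $k$ blocks $\Omega_j$ of size $m$, so $n=km$. A set is independent if it has at most $q_jm$ elements in each $\Omega_j$. Put $\ell_e=p_j/m$ for $e\in\Omega_j$. Choose $O$ by taking a uniformly random subset of size $q_jm$ from each block. For $A\subseteq\Omega$ let
\[
u_j(A)=\frac{|A\cap O\cap\Omega_j|}{q_jm},\qquad v_j(A)=\frac{|(A\setminus O)\cap\Omega_j|}{(1-q_j)m},\qquad w_j(A)=\frac{|A\cap\Omega_j|}{m}.
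\]
Both $g_O(A)=J^*(u(A),v(A))$ and $\bar g(A)=H^*(w(A))$ are non-negative and submodular. The function $\bar g$, the matroid and $\ell$ do not depend on $O$. The set $O$ is independent, and for $g_O$ we have
\[
g_O(O)\ge1,\qquad c(O)=\ip{p^+}{q},\qquad r(O)=\ip{p^-}{q},\qquad M=O(1/m).
\]

Fix a set $A$. Then $u_j(A)$ is the mean of a sample without replacement from a $0/1$ population with mean $w_j(A)$, and $u_j-v_j=(u_j-w_j)/(1-q_j)$. Hoeffding's inequality gives
\[
\Pr[g_O(A)\ne\bar g(A)]\le\Pr[\|u(A)-v(A)\|>\tau]\le2ke^{-\lambda m}
\]
for a constant $\lambda>0$ that does not depend on $A$ or $m$.

Consider an algorithm that makes at most $e^{\lambda m/2}$ queries. Fix its random choices and run it on $\bar g$. Its queries and its output $S$ do not depend on $O$. By a union bound, with probability $1-o(1)$ the functions $g_O$ and $\bar g$ agree on all these sets. In that case the run on $g_O$ is identical. Since $w(S)\le q$, inequality~\eqref{eq:prices} then gives
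\[
g_O(S)-\ell(S)\le\alpha^*(\beta,\gamma)+3\eps-\beta c(O)+\gamma r(O).
\]
In every case the profit is bounded by a constant independent of $m$. Averaging over the random choices and over $O$, we find a set $O$ for which the expected profit is at most the right side plus $o(1)$. For large $m$, this is smaller than $(\alpha^*(\beta,\gamma)+4\eps)g_O(O)-\beta c(O)+\gamma r(O)-M$.
\end{proof}

For $(\beta,\gamma)=(1,0)$ we may take $p=\zero$. Thus $\alpha^*(1)$ is the optimal ratio without a modular term, namely the constant $\chi$ of \citet{CGLSZ}.

\section{Explicit Bounds}\label{sec:explicit}

\subsection{An Explicit Thinning}

\citet[Lemma~4.1]{AL} analyze the map $x\mapsto x/(t+x)$ for $t\in[\frac12,1]$ by means of two chains of points. Their argument also works for $t=1/\beta\ge1$, which handles costs. We add the observation that the coordinates can be raised without any loss in the coefficient. This yields the optimal treatment of rewards.

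\begin{lemma}\label{lem:explicit}
Let $\beta\in(0,1]$, $\alpha=4\beta/(2+\beta)^2$ and $\gamma=\alpha(1+\beta/4)$. For a state $x$ put
\[
y_e=\max\Big\{\frac{\beta x_e}{1+\beta x_e},\ \gamma x_e\Big\}.
\]
Then $\gamma x\le y\le\beta x$. There is a field $f$ with $G(y)+\ip{f(x)}{\ind_O-x}\ge\alpha g(O)$ for all $O$. It has an unbiased estimator that uses $O(n)$ queries and has coordinates in $[-M,M]$.
\end{lemma}

\begin{proof}
The bounds on $y$ follow from $\gamma\le\beta$. Note that $1/\alpha=1+1/\beta+\beta/4$. Both terms defining $y_e$ are at most $\alpha(x_e+\beta/4)$, which is less than one. For the second term this is immediate, and for the first it is equivalent to $x_e(1-x_e)\le1/4$. Consequently
\[
\mu_e=\frac{(1+1/\beta)y_e-x_e}{1-y_e}\in[0,\beta/4].
\]
Number the elements so that $\mu_1\le\dots\le\mu_n$. Let $y^{-,i}$ and $y^{+,i}$ agree with $y$ on the first $i$ coordinates, with the other coordinates equal to zero and one, respectively. Put
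\[
A_i=\partial_iG(y^{-,i-1}),\qquad C_i=\partial_iG(y^{+,i-1}),\qquad f_i(x)=\alpha\big((1-y_i)A_i+y_iC_i\big).
\]
The claim about the estimator follows from this formula.

Replace the coordinates of $o=\ind_O$ by those of $y$, one at a time. The partial derivative at step $i$ lies in $[C_i,A_i]$. Hence
\begin{align*}
g(O)-G(y)&\le\sum_i\big[o_i(1-y_i)A_i-(1-o_i)y_iC_i\big]\\
&=\alpha^{-1}\ip{f(x)}{o-x}+\sum_i\big[x_i(1-y_i)A_i-(1-x_i)y_iC_i\big].
\end{align*}
To the $i$th term of the last sum add $\big(y_i/\beta-x_i(1-y_i)\big)(A_i-C_i)$. This is non-negative because $y_i\ge\beta x_i/(1+\beta x_i)$. The term becomes
\[
\frac{y_iA_i}{\beta}-\mu_i(1-y_i)C_i=\frac{G(y^{-,i})-G(y^{-,i-1})}{\beta}+\mu_i\big(G(y^{+,i})-G(y^{+,i-1})\big).
\]
The first parts sum to at most $G(y)/\beta$. Since the $\mu_i$ are non-negative and non-decreasing, and $G\ge0$, summation by parts bounds the sum of the second parts by $\mu_nG(y)\le\beta G(y)/4$. Thus $g(O)\le\alpha^{-1}\big(G(y)+\ip{f(x)}{o-x}\big)$.
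\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Use the notation of Lemma~\ref{lem:explicit}. Run $\textsc{Ascent}(f,b,T)$ with $b=\gamma r-\beta c$ and $T=\lceil4n^2/\zeta^2\rceil$, and return the point $y$ that belongs to the resulting state $x$. It is feasible because $y\le x$. Since $-L(y)\ge\ip{b}{x}$, Lemmas~\ref{lem:explicit} and~\ref{lem:ascent} give
\[
\E[G(y)-L(y)]\ge\alpha g(O)+\ip{b}{\ind_O}-\zeta M .
\]
This is the first claim.

Now let $\beta,\gamma$ be any numbers with $1-\frac49\beta\le\gamma\le\beta\le1$, and put $t=\frac94(1-\gamma)\le\beta$. With probability $t$, run the above algorithm with parameter one, whose coefficients are $(\frac49,1,\frac59)$. Otherwise return the point $y_0$ of \eqref{eq:y0}. The expected profit is at least
\[
(1-\gamma)g(O)-t\,c(O)+\gamma r(O)-\zeta M .
\]
After rounding, Theorem~\ref{thm:hard} shows that $\alpha^*(\beta,\gamma)\ge1-\gamma$. Lemma~\ref{lem:trivial} gives the reverse inequality.
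\end{proof}

\subsection{Small Profit Margins}

The thinning in Lemma~\ref{lem:explicit} is deterministic. For small $\beta$ we gain by randomizing, so that coordinates well above $1/2$ are used only in a separate, rare outcome. By Theorem~\ref{thm:matroid}, it is enough to carry out the analysis on tests.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
\textbf{Lower bound.}
Fix $t\in(\frac12,1)$ and $\pi\in(0,1)$, and let $\beta<\min\{\pi,1-\pi\}$. Let $J$ be a test with $J(z^*)=1$. On the diagonal, balance gives $\partial_{u_j}J=q_j\partial_jH$ and $\partial_{v_j}J=(1-q_j)\partial_jH$.

The set function $h(A)=J(\ind_A,\zero)$ on $\{1,\dots,k\}$ is non-negative and submodular. Let $A=\{j:q_j\le t\}$, and let $B$ maximize $h$ among the subsets of the complement of $A$. Then $h(A)+h(B)\ge1$.

For $A$ we follow the measured continuous greedy path of \citet{FNS}. Put $w_j(s)=1-e^{-q_js}$ for $j\in A$, and zero elsewhere. Concavity along non-negative directions and $J\ge0$ give
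\[
\frac{d}{ds}H(w)=\sum_{j\in A}(1-w_j)\,\partial_{u_j}J(w,w)\ge J(\ind_A,w)-H(w)\ge e^{-ts}h(A)-H(w).
\]
It follows that
\begin{equation}\label{eq:low}
H(w(s))\ge h(A)\int_0^se^{-(s-s')-ts'}ds'\ge h(A)\Big(s-\frac{1+t}{2}s^2\Big),\qquad w(s)\le s\,q\circ\ind_A .
\end{equation}

For $B$, let $b\in(0,1)$ and $T=\ln(1/b)/(1-t)$. Put $\tilde w_j(s)=bq_je^{(1-q_j)s}$ for $j\in B$, and zero elsewhere. This path stays in the cube for $s\in[0,T]$, and
\[
\frac{d}{ds}H(\tilde w)=\sum_{j\in B}\tilde w_j\,\partial_{v_j}J(\tilde w,\tilde w)\le H(\tilde w)-J(\tilde w,\zero).
\]
Since $H\ge0$, we get $H(\tilde w(0))\ge\int_0^Te^{-s}J(\tilde w(s),\zero)\,ds$.

Let $p_j$ be the marginal gains of $h$ when the elements of $B$ are inserted in a fixed order. They are non-negative by submodularity and the choice of $B$. The DR property gives $J(\tilde w,\zero)\ge h(\varnothing)+\sum_{j\in B}p_j\tilde w_j$. Therefore
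\begin{equation}\label{eq:high}
H(b\,q\circ\ind_B)\ge(1-e^{-T})h(\varnothing)+b\sum_{j\in B}p_j(1-e^{-q_jT})\ge b\big(1-b^{t/(1-t)}\big)h(B).
\end{equation}

With probability $1-\pi$, let $W$ be the point in \eqref{eq:low} with $s=\beta/(1-\pi)$. Otherwise let it be the point in \eqref{eq:high} with $b=\beta/\pi$. Then $W\le q$. As $A$ and $B$ are disjoint, $\E W\le\beta q$. Since the test was arbitrary,
\[
\alpha^*(\beta)\ge\min\Big\{\beta-\frac{1+t}{2(1-\pi)}\beta^2,\ \ \beta-\beta\Big(\frac\beta\pi\Big)^{t/(1-t)}\Big\}.
\]
Because $t>\frac12$, the second term is $\beta-o(\beta^2)$. Let $\beta\to0$, and then let $t\to\frac12$ and $\pi\to0$.

\medskip\noindent\textbf{Upper bound.}
We use the instance of \citet{OV}, on which the numerical hardness bounds of \citet{Qi} are also based. For an integer $m\ge2$, let $q=(\frac12,\frac1{2m})$ and
\begin{align*}
J={}&\tfrac23(1-v_1)\big(1-(1-u_2)(1-v_2)^{m-1}\big)+\tfrac23(1-u_1)\big(1-(1-v_2)^m\big)\\
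&+\tfrac13(u_1+v_1-2u_1v_1).
\end{align*}
This function is non-negative and DR, and $J(z^*)=1$. On the diagonal, $\partial_{v_1}J=\partial_{u_1}J$ and $\partial_{v_2}J=(2m-1)\partial_{u_2}J$. So $J$ is a test.

With $P=1-(1-w_2)^m$ and $Z=P+P^2/2$, we have
\[
H(w)=\tfrac43Z+\tfrac23w_1-\tfrac23(P+w_1)^2 .
\]
Using $(P+w_1)^2\ge2\beta(P+w_1)-\beta^2$, we obtain
\[
(P+w_1)^2\ge(1-\beta)(P+w_1)^2+\beta P^2\ge\beta(1-\beta)(2Z+2w_1-\beta).
\]
Hence
\[
H(w)\le\tfrac43\big(1-\beta(1-\beta)\big)Z+\tfrac23\big(1-2\beta(1-\beta)\big)w_1+\tfrac23\beta^2(1-\beta),
\]
and both coefficients are positive. For $w\le q$ we have $Z\le-\ln(1-P)\le mw_2/(1-q_2)$. Every distribution in \eqref{eq:val} therefore has $\E W_1\le\beta/2$ and $\E Z\le\beta/(2-1/m)$. Substituting and letting $m\to\infty$ gives $\alpha^*(\beta)\le\beta-\frac23\beta^2(1-\beta)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

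We have characterized the optimal trade-off for regularized non-monotone submodular maximization under a matroid constraint, for costs, for rewards and for modular terms of arbitrary sign. One algorithm approaches the whole trade-off, and partition matroids already make any improvement exponentially expensive.

Three questions remain. Outside the region of Theorem~\ref{thm:explicit} we have bounds on $\alpha^*$ but no general closed form, and a closed form would in particular evaluate $\chi$. The constant hidden in $O_\eps(\cdot)$ in Theorem~\ref{thm:polytope} is very large, and we do not know whether it can be made polynomial in $1/\eps$. Finally, our lower bound does not determine the trade-off under a single cardinality constraint.

\end{document}
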